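\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=24mm]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Extractive Contest Design under Coarse Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A designer who must award a prize chooses an arbitrary Borel contest success function (CSF) without observing the contestants' values. The contestants are risk neutral, have linear costs, and may coordinate on any coarse correlated equilibrium. We ask what fraction of the highest value can be guaranteed as expected aggregate effort. With three or more contestants, the supremum is exactly one half, and a discontinuous CSF guarantees almost the average of the two highest values. With two contestants, it is zero; if the ratio of their values is known to be at most $K$, it is exactly $1/\bigl(2\ln\frac{K+1}{2}+\frac{2K}{K+1}\bigr)$. With three or more contestants and values in a known interval $[1,K]$, CSFs with finitely many effort levels guarantee $1/25$ however large $K$ is, and almost one half if the designer knows who has the highest value.
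\end{abstract}

\noindent\textbf{Keywords:} contest success function; extraction of values; unobservable values; coarse correlated equilibrium; no-regret learning

\noindent\textbf{JEL classification codes:} C72; D72; D82

\section{Introduction}\label{sec:intro}

How much of a prize is dissipated in effort has been studied since \citet{Tullock}. \citet{Kawamori} examined this issue for a designer who may choose any contest success function (CSF). If the value is common, or if the values are observable and there are at least three contestants, some CSF makes the aggregate effort equal to the highest value in every pure-strategy Nash equilibrium. If the values are private and unobservable, no CSF extracts the highest value for all value tuples.

This paper asks how much an uninformed designer can still extract when the contestants coordinate. Rent seekers may hand their decisions to a trade association or a common agent, which draws their efforts from a joint lottery. Such an arrangement needs neither side payments nor punishments if nobody gains by leaving it before the draw. It is then a coarse correlated equilibrium (CCE) in the sense of \citet{MoulinVial}. Every pure, mixed or correlated equilibrium is a CCE.

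We say that a CSF \emph{guarantees} a fraction on a domain of value tuples if, throughout the domain, a CCE exists and every CCE yields at least that fraction of the highest value as expected aggregate effort. The \emph{extraction rate} of the domain is the supremum of the fractions that can be guaranteed. As in \citet{Kawamori}, costs are linear, the prize is always awarded, and efforts are the only actions.

The answer depends on the number of contestants. First, with three or more contestants, the extraction rate of the unrestricted domain is $1/2$. No CSF does better, and a single CSF secures almost the average of the two highest values. This CSF is discontinuous and contains an integer game. Second, with two contestants, the rate is $0$. When the ratio of their values is at most $K$, we find the exact rate, which is asymptotic to $1/(2\ln K)$, and an optimal CSF in closed form. Third, the positive result for three or more contestants partly survives without an integer game. For values in a known interval $[1,K]$, CSFs with finitely many effort levels guarantee $1/25$ whatever $K$ is, and almost $1/2$ if the designer knows who has the highest value. We do not determine the exact rate for such CSFs when that identity is unknown.

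One line of work maximizes effort when the values are observable (e.g., \citet{Nti}). In particular, \citet{Epstein} and \citet{Franke} showed that a suitably biased all-pay auction raises the average of the two highest values. The bias depends on the values. With three or more contestants, our CSF secures almost the same amount without any information on them.

A second line concerns correlation. \citet{Pavlov} showed that correlation can raise the bidders' payoffs in all-pay auctions with three or more symmetric bidders. \citet{Feldman} showed that the worst CCE revenue of the first-price auction is $1-2/e$ times the second highest value, and \citet{Zhang} computed coarse revenue guarantees in Bayesian auctions. \citet{SW} characterized the games with a unique CCE and used the characterization to improve two-player CSFs. We optimize over all CSFs, require one CSF to work for all values in the domain, and use the highest value as the benchmark. Our lower bounds add up the gains from fixed deviations, a method used by \citet{EvenDar}, \citet{ST} and \citet{SW}. The uniformly random bid in our last proof is taken from \citet{ST}.

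A third line concerns uninformed designers. \citet{Mirrokni} compared the Nash revenue of prior-free quasi-proportional rules with the highest value. \citet{Christodoulou} showed that the all-pay auction raises at least half of the second highest value in every mixed equilibrium. With general messages and informed agents, much more is possible under other solution concepts \citep{AbreuSen,Chen}. Our construction for three or more contestants borrows the three-rule format and the integer game of \citet{Maskin}. \citet{Braverman} showed that a seller who varies the rule over time can extract almost the whole surplus from a buyer who uses a mean-based learning algorithm. Our finite CSFs are fixed over time, and their guarantees apply to all no-regret learners.

Thus, the main contribution is to replace the impossibility result of \citet{Kawamori} with exact extraction rates that are robust to coordination. The upper bounds hold for all Borel CSFs, with no assumption of continuity, monotonicity or homogeneity.

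Section \ref{sec:model} sets up the model, Section \ref{sec:results} states the results, and Section \ref{sec:conclusion} summarizes them and lists what remains open. The appendix contains the proofs.

\section{Model}\label{sec:model}

Let $N:=\{1,\dots,n\}$, where $n\ge2$, be the set of contestants. Let $X:=\mathbb R_{\ge0}^N$ be the set of effort tuples and $V:=\mathbb R_{>0}^N$ the set of value tuples. A CSF is a Borel function $f:X\to\mathbb R_{\ge0}^N$ such that $\sum_i f_i(x)=1$ for all $x$. Let $F$ be the set of CSFs. Contestant $i$'s utility is $f_i(x)v_i-x_i$.

For a Borel probability measure $\mu$ on $X$ with finite means, let $\bar x_i(\mu):=\E_\mu x_i$ and $R(\mu):=\sum_i\bar x_i(\mu)$. The measure $\mu$ is a CCE for $(f,v)$ if
\begin{equation}\label{eq:cce}
 \E_\mu f_i(x)-\frac{\bar x_i(\mu)}{v_i}\ \ge\ \E_\mu f_i(z,x_{-i})-\frac{z}{v_i}
 \qquad\text{for all $i\in N$ and $z\ge0$.}
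\end{equation}
Let $C^{fv}$ be the set of CCEs. We identify a pure-strategy Nash equilibrium with the point mass on it. Taking $z=0$ in \eqref{eq:cce} gives
\begin{equation}\label{eq:ir}
 \bar x_i(\mu)\le v_i\,\E_\mu f_i(x).
\end{equation}

Let $v_{(1)}\ge\dots\ge v_{(n)}$ be the ordered values, and let $m^v:=v_{(1)}$. By \eqref{eq:ir}, $R(\mu)\le m^v$ for every $\mu\in C^{fv}$. For $K\ge1$, let $V_K:=\{v\in V\mid v_{(1)}\le Kv_{(n)}\}$. Thus, $V_1$ is the common-value domain.

\section{Results}\label{sec:results}

The designer knows only a domain $D\subseteq V$ that contains the value tuple.

\begin{definition}
A CSF $f$ \emph{guarantees} $r\ge0$ on $D$ if, for every $v\in D$, $C^{fv}\ne\emptyset$ and $R(\mu)\ge r\,m^v$ for all $\mu\in C^{fv}$. The \emph{extraction rate} $\rho(D)$ is the supremum of the numbers that some $f\in F$ guarantees on $D$.
\end{definition}

\begin{remark}
Correlation matters even for a common value, say $1$. Under the CSF $x_i^2/\sum_jx_j^2$, every pure-strategy Nash equilibrium has aggregate effort $1$ \citep[Proposition 2]{Kawamori}. Suppose that $n\ge3$, and let only a uniformly drawn pair be active, each member exerting $a:=\frac1n+\frac{n-2}{2\sqrt2\,n}<\frac12$. Expected utilities are positive. Because $z^2/(z^2+b^2)\le z/(2b)$ for $b>0$, a deviation to $z$ yields at most $\frac2n\frac{z}{2a}+\frac{n-2}{n}\frac{z}{2\sqrt2\,a}-z=0$. Hence, this is a CCE with aggregate effort $2a<1$.
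\end{remark}

\begin{remark}
Correlation alone does not prevent extraction. For $n\ge3$ and observable $v$, \citet{Kawamori} lets a highest-value contestant $i$ win if $x_i=m^v$; otherwise, a contestant $j$ wins if $x_j>0$, and a third contestant wins if $x_j=0$. This contest has a Nash equilibrium. In any CCE $\mu$, letting $j$'s deviation decrease to $0$ gives $\mu(x_i\ne m^v,\,x_j>0)-\bar x_j(\mu)/v_j\ge\mu(x_i\ne m^v)$. Thus, almost surely, $x_j=0$ and $x_i=m^v$. Hence, $\rho(\{v\})=1$.
\end{remark}

\subsection{Bound of the extraction rate}

Sufficient uncertainty about a single contestant's value limits the guarantee to about one half.

\begin{proposition}\label{prop:bound}
Let $n\ge2$ and $K\ge1$. If $f\in F$ guarantees $r$ on $\{(t,1,\dots,1)\mid 1\le t\le K\}$, then $r\le\frac12+\frac4{\sqrt K}$.
\end{proposition}

The proof mixes two ways of playing that would be equilibria if contestant $1$'s value were lower. In the first, that value is much lower, so that contestant $1$ obtains a winning probability above $1/2$ almost for free. In the second, it is only slightly lower. On leaving the arrangement, contestant $1$ must choose one effort against both. If the CSF always makes contestant $1$ spend noticeably more than half of his or her value, leaving does not pay. Repeating the step raises the value without raising the effort, which is a contradiction.

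\subsection{Three-or-more-contestant case}

One CSF secures almost the average of the two highest values at every value tuple.

\begin{proposition}\label{prop:three}
Let $n\ge3$ and $\varepsilon>0$. There exists $f\in F$ such that, for every $v\in V$, a pure-strategy Nash equilibrium exists and
\[
 R(\mu)\ge(1-\varepsilon)\,\frac{v_{(1)}+v_{(2)}}2\qquad\text{for all }\mu\in C^{fv}.
\]
\end{proposition}

\begin{remark}
The CSF recognizes countably many effort tuples, one for each value tuple on a grid. In each, the two strongest contestants exert about half of their own values and win with probability about $1/2$ each. A lone deviator may buy winning probability at a unit price close to the value that the others' efforts attribute to him or her. At all other tuples, an integer game is played.
\end{remark}

Together, the two propositions determine the extraction rate.

\begin{proposition}\label{prop:half}
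Let $n\ge3$. Then, $\rho(V)=\frac12$. Moreover, $\frac12+\frac1{2K}\le\rho(V_K)\le\frac12+\frac4{\sqrt K}$ for every $K\ge1$.
\end{proposition}

\begin{remark}
The benchmark in Proposition \ref{prop:three} is the best weighted sum of the ordered values. Suppose that, under some CSF and for all $v\in V$, CCEs exist and all yield at least $\sum_k\alpha_kv_{(k)}$, where $\alpha_k\ge0$. Proposition \ref{prop:bound} gives $\alpha_1\le1/2$, and common values give $\sum_k\alpha_k\le1$. Hence, $\sum_k\alpha_kv_{(k)}\le(v_{(1)}+v_{(2)})/2$ for every $v$.
\end{remark}

In the common-value contest of \citet{Kawamori}, two contestants each exert half of the value. Proposition \ref{prop:three} shows that the resulting formula for aggregate effort extends, approximately, to unobservable private values and to all CCEs.

\subsection{Two-contestant case}

Let $n=2$. For $K\ge1$, let
\[
 r_K:=\frac{1}{2\ln\frac{K+1}2+\frac{2K}{K+1}},\qquad
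 H(s):=\begin{cases}
 \dfrac12+r_K\ln\dfrac{1+s}2&\text{if }1\le s\le K,\\[2ex]
 1-\dfrac{r_KK^2}{(K+1)s}&\text{if }s\ge K.
 \end{cases}
\]
The two formulas agree at $s=K$. Extend $H$ by $H(s):=1-H(1/s)$ for $0<s<1$, $H(0):=0$ and $H(\infty):=1$. Let $h^K$ be the CSF with $h^K_i(x):=H(x_i/x_j)$ for $j\ne i$ and $x\ne(0,0)$, and $h^K_i(0,0):=1/2$.

This CSF is optimal on $V_K$. The designer could not do better even by choosing the equilibrium.

\begin{proposition}\label{prop:two}
Let $n=2$ and $K\ge1$.
\begin{enumerate}
\item[(i)] $h^K$ guarantees $r_K$ on $V_K$ and has a pure-strategy Nash equilibrium for every $v\in V_K$.
\item[(ii)] Let $f\in F$ and $r\ge0$. If for every $v\in V_K$ some $\mu\in C^{fv}$ satisfies $R(\mu)\ge r\,m^v$, then $r\le r_K$.
\end{enumerate}
Consequently, $\rho(V_K)=r_K$ and $\rho(V)=0$.
\end{proposition}

\begin{remark}
$h^K$ is anonymous, homogeneous of degree zero, and increasing and concave in own effort when the rival is active. For $K=1$, we have $r_1=1$, and $h^1$ is the serial CSF of \citet{AlcaldeDahm} with exponent $1$. For $K=10$, we have $r_K\approx0.19$, whereas the simple lottery yields the fraction $1/11$ at the value ratio $10$.
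\end{remark}

\citet[Proposition 6]{Kawamori} ruled out extracting the whole of the highest value on $V$. With two contestants, Proposition \ref{prop:two} rules out every positive fraction, even in the most favorable equilibrium.

\subsection{Finitely many effort levels}

Integer games are open to the objection that best responses need not exist \citep{Jackson}. We therefore call $f$ \emph{finite} if there is a finite set $Z\subset\mathbb R_{\ge0}$ containing $0$ such that $f$ depends only on the efforts rounded down to $Z$. Efforts outside $Z$ are dominated, so a finite CSF always has a mixed-strategy Nash equilibrium.

With three or more contestants, finite CSFs give guarantees that do not deteriorate as the range of values widens.

\begin{proposition}\label{prop:finite}
Let $n\ge3$, $K\ge1$ and $0<\varepsilon<1/25$.
\begin{enumerate}
\item[(i)] Some finite CSF guarantees $\frac12-\varepsilon$ on $\{v\in[1,K]^N\mid v_1=m^v\}$.
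\item[(ii)] Some finite CSF guarantees $\frac12\bigl(\frac{n-1}{2n+1}\bigr)^2-\varepsilon$ on $[1,K]^N$. In particular, some finite CSF guarantees $\frac1{25}$ on $[1,K]^N$.
\end{enumerate}
\end{proposition}

\begin{remark}
The CSFs depend on $K$. By Proposition \ref{prop:bound}, the constant $1/2$ in (i) is the best one that holds for all $K$.
\end{remark}

\begin{remark}
Suppose that such a contest is repeated with fixed values and efforts in $Z$, and that each contestant's average regret against every fixed effort is asymptotically nonpositive. This can be achieved without knowing the other contestants' values \citep{HartMasColell}. Every limit point of the empirical distributions of play satisfies \eqref{eq:cce}. Hence, the lower limit of the time-averaged aggregate effort obeys the bounds in Proposition \ref{prop:finite}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Table \ref{tab:rates} collects the extraction rates. The entry for $n\ge3$ and $V_1$ follows from Proposition \ref{prop:half} and $R(\mu)\le m^v$. When nothing is known about the values, a third contestant raises the rate from $0$ to $1/2$, and further contestants add nothing.

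\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}\hline
 & Common ($V_1$) & Ratio at most $K$ ($V_K$) & Unrestricted ($V$)\\ \hline
$n=2$ & $1$ & $1/\bigl(2\ln\frac{K+1}2+\frac{2K}{K+1}\bigr)$ & $0$\\ \hline
$n\ge3$ & $1$ & between $\frac12+\frac1{2K}$ and $\frac12+\frac4{\sqrt K}$ & $\frac12$\\ \hline
\end{tabular}
\caption{Extraction rates}\label{tab:rates}
\end{table}

Three questions remain open for $n\ge3$: whether the supremum $\rho(V)=1/2$ is attained, what the exact value of $\rho(V_K)$ is for $K>1$, and whether finite CSFs can approach $1/2$ on every $[1,K]^N$ when the designer does not know who has the highest value.

\appendix
\section*{Appendix}

\begin{lemma}\label{lem:mix}
Fix $f\in F$ and $v_{-1}$, and write $C(t)$ for $C^{f(t,v_{-1})}$. Let $s,t>0$, $a\in(0,1)$, $\mu\in C(s)$ and $\nu\in C(t)$. Put $t':=t/a$, $e:=\bar x_1(\mu)/s$ and $e':=\bar x_1(\nu)/t$. If $e(1-s/t')+ae'\ge1$, then $(1-a)\mu+a\nu\in C(t')$.
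\end{lemma}

\begin{proof}
For $i\ne1$, condition \eqref{eq:cce} is linear in the measure and holds for both $\mu$ and $\nu$. Suppose that contestant $1$ deviates to $z$. Under $\mu$, the winning probability rises by at most $1-e$, by \eqref{eq:ir}. Under $\nu$, it rises by at most $z/t-e'$, by \eqref{eq:cce}. Thus, under the mixture, the gain divided by $t'$ is at most
\[
 (1-a)\Bigl(1-e+\frac{se}{t'}\Bigr)+a\Bigl(\frac zt-e'+\frac{te'}{t'}\Bigr)-\frac z{t'}
 =(1-a)\Bigl(1-e\Bigl(1-\frac s{t'}\Bigr)-ae'\Bigr)\le0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bound}]
Let $v_{-1}=(1,\dots,1)$, $\eta:=2/\sqrt K$ and $s:=1/\eta$, so that $K=4s^2$. Suppose that $r>\frac12+2\eta$. Because $r\le1$, we have $\eta<\frac14$ and $s>4$. By \eqref{eq:ir}, the expected efforts of contestants $2,\dots,n$ sum to at most $1$ in any CCE. Hence,
\begin{equation}\label{eq:more}
 \frac{\bar x_1(\nu)}t\ge r-\frac1t>\frac12+\eta\qquad\text{for all $t\in[s,K]$ and $\nu\in C(t)$.}
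\end{equation}

Let $a:=1-\eta$ and $t_k:=s^2/a^k$. Let $l$ be the first index with $t_l\ge2s^2$; then $t_l<2s^2/a<K$. Choose $\mu\in C(s)$ and $\nu_0\in C(t_0)$, and define $\nu_{k+1}:=(1-a)\mu+a\nu_k$. Suppose that $k<l$ and $\nu_k\in C(t_k)$. Because $s/t_{k+1}\le\eta$, \eqref{eq:more} shows that the left side of the condition in Lemma \ref{lem:mix} is at least $2(\frac12+\eta)(1-\eta)\ge1$. Thus, $\nu_{k+1}\in C(t_{k+1})$. By induction, $\nu_l\in C(t_l)$.

The measure $\nu_l$ is a mixture of $\mu$ and $\nu_0$. By \eqref{eq:ir}, $\bar x_1(\nu_l)\le s^2\le t_l/2$, which contradicts \eqref{eq:more}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:three}]
\emph{Construction.} Let $\eta:=\varepsilon/3$, $\beta:=\sqrt{1+\eta^2}$ and $G:=\{\beta^k\mid k\in\mathbb Z\}^N$. For $w\in V$, let $T(w)$ be the set of the two contestants with the highest $w_i$, with ties broken by index. For $w\in G$, let
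\[
 p_i(w):=\frac{\one_{i\in T(w)}}{2\beta}+\frac{1-1/\beta}n .
\]
These numbers sum to $1$. Because $G$ is countable, we can choose irrational numbers $\xi_i(w)$, all distinct, such that
\begin{equation}\label{eq:xi}
 \frac{w_i\one_{i\in T(w)}}{2\beta}<\xi_i(w)<p_i(w)w_i .
\end{equation}
Call the tuples $\xi(w)$, $w\in G$, \emph{standard}. Define $f$ as follows.
\begin{enumerate}
\item[(a)] If $x=\xi(w)$, then $f(x)=p(w)$.
\item[(b)] If $x$ differs from $\xi(w)$ in exactly one coordinate $i$, then $f_i(x)=\min\{1,x_i/(\beta w_i)\}$, and the others share the remainder equally.
\item[(c)] Otherwise, the contestant whose effort has the largest denominator in lowest terms wins. Irrational efforts are assigned denominator $0$, and ties are broken by index.
\end{enumerate}
Distinct standard tuples differ in all $n\ge3$ coordinates. Thus, each $x$ differs in at most one coordinate from at most one standard tuple, and $f$ is well defined. It is Borel.

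\emph{Existence.} Given $v\in V$, choose $w\in G$ with $w_i\le v_i\le\beta w_i$ for all $i$. At $\xi(w)$, every utility is positive by \eqref{eq:xi}. By (b), a deviation to $z$ yields at most $zv_i/(\beta w_i)-z\le0$. Hence, $\xi(w)$ is a Nash equilibrium.

\emph{Deviations.} For $z\ge0$ and $x\in X$, let
\[
 \Phi_i(z,x):=\begin{cases}\min\{1,z/(\beta w_i)\}&\text{if $x_{-i}=\xi_{-i}(w)$ for some $w\in G$,}\\ 1&\text{otherwise.}\end{cases}
\]
Take nonnegative rationals $z^k\to z$ whose denominators tend to infinity. Because standard efforts are irrational, rule (b) applies to $(z^k,x_{-i})$ in the first case, and rule (c) applies in the second. Thus, $f_i(z^k,x_{-i})\to\Phi_i(z,x)$ for every $x$. By dominated convergence, every $\mu\in C^{fv}$ satisfies
\begin{equation}\label{eq:phi}
 \E_\mu f_i(x)-\frac{\bar x_i(\mu)}{v_i}\ge\E_\mu\Phi_i(z,x)-\frac z{v_i}.
\end{equation}

\emph{A pointwise inequality.} Let $y\in V$ and $z_i:=\frac{y_i}2\one_{i\in T(y)}$. We claim that
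\begin{equation}\label{eq:key}
 \sum_{i\in N}\Phi_i(z_i,x)+\beta^2\sum_{i\in N}\frac{x_i}{y_i}\ge2\qquad\text{for all }x\in X.
\end{equation}
If $x_{-i}=\xi_{-i}(w)$ and $x_{-j}=\xi_{-j}(w')$ for $i\ne j$, then a third coordinate gives $w=w'$, and so $x$ is standard. Hence, if $x$ is not standard, at least $n-1\ge2$ of the terms $\Phi_i$ equal $1$, and \eqref{eq:key} holds.

Suppose that $x=\xi(w)$, and let $s_i:=y_i/(\beta w_i)$. By \eqref{eq:xi}, the left side of \eqref{eq:key} is at least
\[
 \sum_{i\in T(y)}\min\Bigl\{1,\frac{s_i}2\Bigr\}+\sum_{j\in T(w)}\frac1{2s_j}.
\]
Match $T(y)$ with $T(w)$ so that common members are matched with themselves. If $i\in T(y)$ is matched with $j\in T(w)$, then $y_i\ge y_j$ and $w_i\le w_j$, so $s_j\le s_i$. Each of the two matched pairs therefore contributes at least $\min\{1,s_i/2\}+1/(2s_i)\ge1$. This proves \eqref{eq:key}.

\emph{Aggregate effort.} Let $\mu\in C^{fv}$, $\theta:=\eta/m^v$ and $y_i:=\beta^2v_i/(1+\theta v_i)$. Then, $T(y)=T(v)$ and $\beta^2/y_i=1/v_i+\theta$. Sum \eqref{eq:phi} over $i$ with $z=z_i$, and use \eqref{eq:key} and $\sum_if_i=1$. This gives
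\[
 \theta R(\mu)\ge1-\sum_{i\in T(v)}\frac{y_i}{2v_i}
 =1-\beta^2+\frac{\beta^2}2\sum_{i\in T(v)}\frac{\theta v_i}{1+\theta v_i}.
\]
Let $B:=(v_{(1)}+v_{(2)})/2$. Because $\theta v_i\le\eta$ and $m^v\le2B$,
\[
 R(\mu)\ge\frac B{1+\eta}-\eta m^v\ge(1-3\eta)B.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:half}]
The domain in Proposition \ref{prop:bound} is contained in $V_K$ and in $V$. This gives the upper bounds, where for $V$ we let $K\to\infty$. Proposition \ref{prop:three} gives the lower bounds, because $v_{(2)}\ge m^v/K$ on $V_K$.
\end{proof}

For $n=2$, we describe a value tuple by the costs $c:=(1/v_1,1/v_2)$. For a CCE $\mu$ at $c$, let
\[
 W(c,\mu):=\E_\mu f_1(x)-c_1\bar x_1(\mu)+c_2\bar x_2(\mu).
\]
The next lemma uses the known fact that a two-player contest is strategically zero-sum in the sense of \citet{MoulinVial}, and it compares equilibria at different costs.

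\begin{lemma}\label{lem:W}
Let $n=2$ and $f\in F$. Let $\mu$ and $\nu$ be CCEs at costs $c$ and $d$, respectively. Then,
\begin{gather}
 c_2\bar x_2(\mu)\le W(c,\mu)\le1-c_1\bar x_1(\mu),\label{eq:Wb}\\
 W(d,\nu)-W(c,\mu)\ge(c_1-d_1)\bar x_1(\mu)+(d_2-c_2)\bar x_2(\nu).\label{eq:Wd}
\end{gather}
\end{lemma}

\begin{proof}
The inequalities in \eqref{eq:Wb} are \eqref{eq:ir} for contestants $1$ and $2$. Let $P$ be the expectation of $f_1$ when $x_1$ and $x_2$ are drawn independently from the first marginal of $\mu$ and the second marginal of $\nu$. Average \eqref{eq:cce} for contestant $1$ under $\nu$ over the former marginal, and for contestant $2$ under $\mu$ over the latter. We obtain
\begin{align*}
 W(d,\nu)-d_2\bar x_2(\nu)&\ge P-d_1\bar x_1(\mu),\\
 1-W(c,\mu)-c_1\bar x_1(\mu)&\ge1-P-c_2\bar x_2(\nu).
\end{align*}
Their sum is \eqref{eq:Wd}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
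(i) On the intervals $[0,1/K]$, $[1/K,1]$, $[1,K]$ and $[K,\infty)$, $H'(s)/r_K$ equals
\[
 \frac{K^2}{K+1},\qquad\frac1{s(1+s)},\qquad\frac1{1+s},\qquad\frac{K^2}{(K+1)s^2},
\]
respectively. Thus, $H'$ is continuous and nonincreasing, and $H$ is concave. For $v\in V_K$, let $x_i^*:=r_Km^vv_i/(v_1+v_2)$. On $[1/K,K]$, we have $sH'(s)=r_K\max\{s,1\}/(1+s)$. Hence, $v_iH'(x_i^*/x_j^*)=x_j^*$ for $j\ne i$, which is $i$'s first-order condition. By concavity, $x^*$ is a Nash equilibrium. Its aggregate effort is $r_Km^v$.

Let $\mu$ be any CCE at the costs $c$ corresponding to $v$. For $\theta>0$, the costs $d:=c+(\theta,\theta)$ also have ratio at most $K$. Let $\nu$ be the above Nash equilibrium at $d$. Adding \eqref{eq:Wd} to the same inequality with $(c,\mu)$ and $(d,\nu)$ exchanged gives $0\ge\theta(R(\nu)-R(\mu))$. Thus, $R(\mu)\ge r_K/(\min\{c_1,c_2\}+\theta)$. Letting $\theta\to0$ yields $R(\mu)\ge r_Km^v$.

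(ii) For each cost pair $c$ with ratio at most $K$, fix a CCE whose aggregate effort is at least $r/\min\{c_1,c_2\}$. Write $W(c)$ and $\bar x_i(c)$ for the associated quantities, and let $e_i(c):=c_i\bar x_i(c)$. By \eqref{eq:Wb}, $W(c)$ and $e_i(c)$ lie in $[0,1]$. Let $a:=1/(K+1)$, $c^-:=(1-a,a)$ and $c^+:=(a,1-a)$.

First, we vary the ratio of the costs. Fix $\lambda>0$. Divide $[a,1-a]$ into $l$ steps of length $\delta$ with endpoints $\tau_0,\dots,\tau_l$, and let $c^k:=\lambda(1-\tau_k,\tau_k)$. By \eqref{eq:Wd},
\[
 W(\lambda c^+)-W(\lambda c^-)\ge\lambda\delta\sum_{k=0}^{l-1}\bigl(\bar x_1(c^k)+\bar x_2(c^{k+1})\bigr)
 \ge\sum_{k=1}^{l-1}\frac{r\delta}{\min\{\tau_k,1-\tau_k\}}.
\]
As $l\to\infty$, the right side tends to $2r\ln\frac{K+1}2$. By \eqref{eq:Wb},
\begin{equation}\label{eq:segment}
 2r\ln\frac{K+1}2+e_1(\lambda c^+)+e_2(\lambda c^-)\le1\qquad\text{for all }\lambda>0.
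\end{equation}

Second, we vary the scale. Fix $q\in(0,1)$, and let $A_i^l(c):=\frac1l\sum_{k=0}^{l-1}e_i(q^kc)$. By \eqref{eq:Wd},
\[
 W(qc)-W(c)\ge(1-q)\bigl(e_1(c)-e_2(qc)/q\bigr).
\]
Sum this along $c^-,qc^-,\dots,q^{l-1}c^-$. Because $W$ and $e_2$ are bounded, $A_1^l(c^-)\le A_2^l(c^-)/q+O(1/l)$. On this ray, the bound on the aggregate effort reads $e_2+e_1/K\ge r$. Hence,
\[
 A_2^l(c^-)\ge\frac r{1+1/(qK)}-O(1/l).
\]
Exchanging the contestants' labels gives the same bound for $A_1^l(c^+)$. Average \eqref{eq:segment} over $\lambda=1,q,\dots,q^{l-1}$, let $l\to\infty$, and then let $q\to1$. We obtain $2r\ln\frac{K+1}2+\frac{2rK}{K+1}\le1$, that is, $r\le r_K$.

By (i) and (ii), $\rho(V_K)=r_K$. Because $r_K\to0$ and a constant CSF guarantees $0$, we have $\rho(V)=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
For $\delta>0$, let $L:=\lceil K/\delta\rceil$, $Y:=\{\delta,2\delta,\dots,L\delta\}$ and
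\[
 Z:=\{0\}\cup Y\cup\{y/(L+1)\mid y\in Y\}.
\]
Efforts are rounded down to $Z$. We call the level $y\in\{0\}\cup Y$ a \emph{bid} with number $y$, and the level $y/(L+1)$, for $y\in Y$, a \emph{signal} with number $y$. Every signal costs less than $\delta$. Recall that CCEs exist and that all values are at least $1$.

(i) Let $\eta:=\varepsilon/5$ and $\delta:=\eta^3$. For $j=2,3$, let $t_j$ be the number of $j$'s signal, or $\delta$ if $j$ bids. Let $b$ be contestant $1$'s rounded effort. Suppressing the dependence on $b$, define for $s,t>0$
\begin{gather*}
 A(t):=\min\Bigl\{1,\frac bt\Bigr\},\qquad
 J(s,t):=\min\Bigl\{1,\frac s{2t}\Bigr\}-\frac12-A(t)+A(s),\\
 g(s,t):=\frac{J(t,s)-J(s,t)}2 .
\end{gather*}
Then, $g(s,t)=-g(t,s)$, $|g|\le3/2$, and
\begin{equation}\label{eq:Jg}
 J(s,t)+g(s,t)=\frac12\Bigl(\min\Bigl\{1,\frac s{2t}\Bigr\}+\min\Bigl\{1,\frac t{2s}\Bigr\}-1\Bigr)\ge0.
\end{equation}
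Define a finite CSF by $f_i:=0$ for $i\ge4$ and
\begin{align*}
 f_1&:=\frac{1-\eta}2\bigl(A(t_2)+A(t_3)\bigr),\\
 f_j&:=\frac{1-\eta}2\bigl(1-A(t_k)\bigr)+\frac\eta2+\frac\eta3\,g(t_j,t_k)\qquad\text{for }\{j,k\}=\{2,3\}.
\end{align*}
These numbers are nonnegative and sum to $1$.

Let $v\in[1,K]^N$ and $\mu\in C^{fv}$. Let $s$ be the largest even multiple of $\delta$ not exceeding $(1-2\eta)v_1$. Both $s$ and $s/2$ belong to $Y$. Add \eqref{eq:cce} for contestants $2$ and $3$, each deviating to the signal $s$. By the antisymmetry of $g$,
\[
 \E_\mu\bigl[g(s,t_2)+g(s,t_3)\bigr]\le6\delta/\eta .
\]
By this inequality, \eqref{eq:Jg} and $A(s)\le x_1/s$, a deviation to the bid $s/2$ raises contestant $1$'s winning probability by
\[
 \frac{1-\eta}2\sum_{j=2,3}\E_\mu\Bigl[J(s,t_j)+\frac12-A(s)\Bigr]
 \ge(1-\eta)\Bigl(\frac12-\frac{\bar x_1(\mu)}s\Bigr)-\frac{3\delta}\eta .
\]
By \eqref{eq:cce}, this rise is at most $(s/2-\bar x_1(\mu))/v_1$. Thus,
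\[
 \Bigl(\frac s2-\bar x_1(\mu)\Bigr)\Bigl(\frac{1-\eta}s-\frac1{v_1}\Bigr)\le3\eta^2 .
\]
The second factor is at least $\eta/v_1$, and $s/2\ge(\frac12-\eta)v_1-\delta$. Hence, $\bar x_1(\mu)\ge s/2-3\eta v_1\ge(\frac12-5\eta)v_1$, which proves (i).

(ii) Let $\gamma:=\frac{n-1}{2n+1}$ and $\delta:=\varepsilon/(2n)$. Let $\pi_1,\dots,\pi_{n-1}$ be the arithmetic progression from $\frac1{2n+1}$ to $\frac3{2n+1}$, and let $\pi_n:=\frac3{2n+1}$. Then, $\sum_k\pi_k=1$. Rank the contestants by decreasing number, with ties broken by index. Go down the ranking, giving probability $\pi_k$ to a signaler in place $k$, until the first bidder is reached. That bidder, if there is one, receives all the remaining probability. This defines a finite CSF $f$.

Fix $v\in[1,K]^N$ and a contestant $\ell$ with $v_\ell=m^v$. For $y\in Y$, let $z_\ell^y$ be the bid $y$, and let $z_i^y$ be the signal $y$ for $i\ne\ell$. Given $x\in X$, call $y$ \emph{good} if it exceeds $\sum_ix_i$ and differs from every contestant's number. We claim that
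\begin{equation}\label{eq:good}
 \sum_{i\in N}f_i(z_i^y,x_{-i})\ge1+\gamma\qquad\text{if $y$ is good.}
\end{equation}
Let $k$ contestants have numbers above $y$. All of them are signalers. A deviator takes place $k$ if he or she is among them, and place $k+1$ otherwise. If $k=n$, the sum in \eqref{eq:good} is $n\pi_n=1+\gamma$. If $k\le n-1$ and $\ell$ is not among them, the sum is
\[
 S_k:=1-\sum_{j=1}^k\pi_j+k\pi_k+(n-1-k)\pi_{k+1},
\]
where terms with coefficient zero are omitted. If $k\le n-1$ and $\ell$ is among them, it is $S_k+\pi_{k+1}$. On $\{0,\dots,n-1\}$, the expression $k\pi_k+(n-1-k)\pi_{k+1}$ is affine in $k$, and $\sum_{j\le k}\pi_j$ is convex. Thus, $S_k$ is concave. Because $S_0=S_{n-1}=\frac{3n}{2n+1}=1+\gamma$, \eqref{eq:good} follows.

Draw $y$ uniformly from $\{\delta,\dots,l\delta\}$, where $l:=\lceil\gamma m^v/\delta\rceil\le L$. Its mean is at most $\gamma m^v/2+\delta$. Given $x$, it fails to be good with probability at most $(\sum_ix_i+n\delta)/(\gamma m^v)$. Let $\mu\in C^{fv}$. Average \eqref{eq:cce} over the deviations $z_i^y$, and sum over $i$. By \eqref{eq:good},
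\[
 1-\frac{R(\mu)}{m^v}\ge1-\sum_{i\in N}\frac{\bar x_i(\mu)}{v_i}
 \ge(1+\gamma)\Bigl(1-\frac{R(\mu)+n\delta}{\gamma m^v}\Bigr)-\frac\gamma2-n\delta .
\]
Because $m^v\ge1$ and $\gamma<\frac12$, rearranging gives
\[
 \frac{R(\mu)}{m^v}\ge\frac{\gamma^2}2-(1+2\gamma)n\delta\ge\frac{\gamma^2}2-\varepsilon .
\]
Finally, $\gamma^2/2\ge2/49>1/25$ for $n\ge3$, so a sufficiently small $\varepsilon$ gives the last assertion.
\end{proof}

\end{document}
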